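\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Generalized Pareto Distribution as a Least Favorable Model in Extreme Value Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on the tail index is calibrated on the Generalized Pareto distribution, which real excesses follow only approximately. We prove that this model is exactly least favorable, for every sample size and every real tail index. Any estimator or classification rule can be replaced by one that is at least as accurate at each index, in the worst case over the scale, and whose bounds on overestimation and underestimation hold for all continuous distributions that are respectively heavier and lighter in the star order. The minimax errors over these nonparametric classes are therefore equal to the parametric ones. The proof rests on a monotone likelihood ratio property that appears once the scale is integrated out. We also obtain the exact minimax test between any two indices, an estimator that is exactly median unbiased and asymptotically efficient at every index, and a tail classification rule that needs no threshold.
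\end{abstract}

\section{Introduction}

Much of the practice of Extreme Value Theory rests on the Pickands--Balkema--de Haan Theorem, by which the excesses over a high threshold approximately follow a Generalized Pareto Distribution (GPD), with density
$$ f_{k,\sigma}(x)=\frac1\sigma\Big(1-k\frac x\sigma\Big)^{1/k-1},\qquad x>0,\ kx<\sigma. $$
As in Rochet and Serra \cite{RS}, the tail index $k$ is the opposite of the usual extreme value index. The exponential law ($k=0$) and the uniform law ($k=1$) cut the family into three submodels. Whoever wants to estimate $k$, or only to find its submodel, faces two difficulties. The standard estimators each work well on only part of the range of $k$ \cite{CS}, and their error probabilities are computed in a model that the data do not exactly follow. Both are acute because tail observations are few.\\

Rochet and Serra proved that the most powerful scale-free test between the exponential and uniform laws is based on the mean/max statistic $\tau_n=\overline X_n/X_{(n)}$. They then used the growth of $\tau_n$ with $k$ to classify tails. They point out that their accuracies are exact only when the model is well specified, and their simulations suggest that $\tau_n$ misses part of the information on $k$. This raises a general question: what are the best procedures based on $n$ tail observations, and how much of their accuracy survives outside the model?\\

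Outside the GPD, the optimality results we know of for the tail index are asymptotic or hold up to constants. They include optimal rates \cite{HW}, asymptotic minimax bounds \cite{Drees}, and, for heavy tails, adaptive and non-asymptotic risk bounds \cite{CK,BT,LST} and large deviation bounds \cite{GPZ}. M\"uller and Wang \cite{MW} keep the number of tail observations fixed, but work inside the limit model. In reliability theory, statistics that are monotone for the star order have long been known to keep their level over nonparametric classes \cite{BP,MOP,Doksum}. This gives validity, but does not say whether monotone procedures can be optimal.\\

In this paper, we show that they always can, so that all of the parametric accuracy survives. The key fact is that the scale-free likelihood of the GPD has a monotone likelihood ratio in the $n-1$ quotients of consecutive order statistics (Theorem \ref{mlr}). It holds for all real $k$, including those for which the ordinary likelihood is unbounded. Our main result, Theorem \ref{main}, deduces that every procedure is dominated by a monotone one, whose error bounds extend unchanged to nonparametric classes. This gives the tail index both a complete class theorem of the type of Karlin and Rubin \cite{KR,BCS}, although the data are not reduced to one real statistic, and an exact minimax theory of the type of Huber and Strassen \cite{Huber,HS}.\\

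Section \ref{sec:test} establishes the likelihood ratio property and the minimax tests. Section \ref{sec:classif} treats estimation and classification. In Section \ref{sec:appli}, we give an explicit estimator for all three submodels and a rule for an unknown threshold. The distribution theory for this estimator is gathered in the Appendix.

\section{Test to distinguish between two classes of tail distributions}\label{sec:test}

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be an iid sample from a continuous distribution $F$ on $(0,\infty)$, typically the excesses over a threshold given their number. We write $X_i=Q_F(E_i)$, where the $E_i$ are independent standard exponential variables and $Q_F(z)=F^{-1}(1-e^{-z})$. Set
$$ Q_k(z)=\int_0^z e^{-ku}\,du,\qquad q_k(z)=\frac{Q_k(z)}{Q_k'(z)}=\int_0^z e^{ku}\,du. $$
The GPD corresponds to $Q_F=\sigma Q_k$. Probabilities are denoted by $\Prob_F$ in general, by $\Prob_{k,\sigma}$ for the GPD, and by $\Prob_k$ when $\sigma=1$. We consider the classes
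$$ \F_{\le k}=\{F: Q_F/Q_k \text{ is nondecreasing}\},\qquad \F_{\ge k}=\{F: Q_F/Q_k\text{ is nonincreasing}\} $$
of distributions that are heavier, respectively lighter, than the GPD of index $k$ in the star order.\\

These classes have a direct meaning for extremes. If $F$ has a positive $C^1$ density $f$ on its support $(0,x^*)$, its local (or penultimate) index is $\kappa=-((1-F)/f)'$, see \cite{Smith87}. It is constant for the GPD, and the von Mises condition says that it tends to the tail index at $x^*$. Since $Q_F''/Q_F'=-\kappa\circ Q_F$, we have
$$ \frac{Q_F(z)}{Q_F'(z)}=\int_0^z\exp\Big(\int_s^z\kappa(Q_F(u))\,du\Big)ds. $$
Comparing with $q_k$, we see that $\kappa\le k$ implies $F\in\F_{\le k}$, and $\kappa\geq k$ implies $F\in\F_{\ge k}$. Under the von Mises condition with limit $k$, the excesses over a high enough threshold thus belong to $\F_{\ge k-\delta}\cap\F_{\le k+\delta}$, for any given $\delta>0$.\\

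Up to scale, the ordered sample is described by
$$ R=R(X)=\Big(\frac{X_{(1)}}{X_{(2)}},\dots,\frac{X_{(n-1)}}{X_{(n)}}\Big)\in(0,1)^{n-1}. $$
Estimators may be randomized and take values in $[-\infty,\infty]$. An estimator is \emph{scale-free} if it uses the data only through $X/X_n$. It is \emph{monotone} if it has the form $T(R,U)$, where $U$ is an independent uniform variable on $(0,1)$ and $T$ is Borel and nondecreasing in each of its $n$ arguments. For instance, $\tau_n=(1+R_{n-1}+R_{n-1}R_{n-2}+\cdots)/n$ is monotone. The next lemma is classical \cite{BP,MOP}.

\begin{lemma}\label{coupling}
A monotone estimator is stochastically smaller under $\Prob_F$ than under $\Prob_k$ if $F\in\F_{\le k}$, and stochastically larger if $F\in\F_{\ge k}$.
\end{lemma}

\noindent\textit{Proof.} If $F\in\F_{\le k}$, then $Q_F(E_{(i)})/Q_F(E_{(i+1)})\le Q_k(E_{(i)})/Q_k(E_{(i+1)})$ for every $i$. The inequalities are reversed if $F\in\F_{\ge k}$. \qed\\

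For $x$ with distinct positive coordinates, let
$$ p_k(x)=\int_0^\infty\lambda^{n-1}\prod_{i=1}^n f_{k,1}(\lambda x_i)\,d\lambda\ \in(0,\infty). $$
Under $\Prob_{k,\sigma}$, the vector $(X_1/X_n,\dots,X_{n-1}/X_n)$ has density $p_k(\cdot,1)$. As $p_k$ is symmetric and homogeneous of degree $-n$, the scale-free likelihood ratio $p_{k'}/p_k$ is a function of $R$.

\begin{theorem}\label{mlr}
For all $n\geq 2$ and all real $k<k'$, the ratio $p_{k'}/p_k$ is strictly increasing in each coordinate of $R$.
\end{theorem}

\noindent\textit{Proof.} Take $x_1<\dots<x_n=1$, so that $x_i=R_i\cdots R_{n-1}$ and $R_m\partial_{R_m}=\sum_{i\le m}x_i\partial_{x_i}$. The function $k\mapsto p_k(x)$ is continuous at $0$ by dominated convergence, because $f_{k,1}(y)\le(1+y/4)^{-3}$ for $|k|\le1/4$. It therefore suffices to show that
\begin{equation}\label{goal}
\sum_{i\le m}x_i\partial_{x_i}\partial_k\log p_k(x)>0\qquad\text{for } k\ne0,\ 1\le m<n.
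\end{equation}
Put $\gamma=1/k-1$, $u_j(t)=-\log(1-tx_j)$ and $w_j=e^{u_j}-1$. Both $u_j$ and $w_j$ increase with $t$, and $t\partial_tu_j=x_j\partial_{x_j}u_j=w_j$. The substitution $t=k\lambda$ gives
$$ p_k(x)=|k|^{-n}\int_I|t|^{n-1}e^{-\gamma\sum_ju_j(t)}\,dt, $$
where $I=(0,1)$ if $k>0$ and $I=(-\infty,0)$ if $k<0$. In this proof, $\E$ and $\Cov$ refer to a random $t$ with density proportional to the integrand. Then $\partial_k\log p_k=-n/k+k^{-2}\sum_j\E u_j$ and, for $i<n$,
\begin{equation}\label{mixed}
k^2\,x_i\partial_{x_i}\partial_k\log p_k=\E w_i-\gamma\sum_{j=1}^n\Cov(u_j,w_i).
\end{equation}
Differentiation under the integral is legitimate. Indeed, $w_i$ is bounded for $i<n$, locally uniformly in $x$. The $u_j$ grow at most logarithmically, while the integrand behaves like $(1-t)^\gamma$ with $\gamma>-1$ near $1$, or like $|t|^{n/k-1}$ near $-\infty$.

If $k\ge1$, then $\gamma\le0$, $w_i>0$ and the covariances are nonnegative. Hence \eqref{mixed} is positive and \eqref{goal} holds.

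If $k<1$, the function $|t|^ne^{-\gamma\sum_ju_j}$ vanishes like a power at both ends of $I$. Integration by parts gives $\E[th'(t)]=\E[h(t)(\gamma\sum_jw_j-n)]$ for $h=1$ and for $h=u_i$, whence $\E w_i=\gamma\sum_j\Cov(u_i,w_j)$. The right side of \eqref{mixed} is thus $\sum_jN_{ij}$, where
$$ N_{ij}=\gamma\big[\Cov(u_i,w_j)-\Cov(u_j,w_i)\big]. $$
Since $N_{ij}=-N_{ji}$, the sum in \eqref{goal} equals $k^{-2}\sum_{i\le m<j}N_{ij}$. Writing $\Delta$ for the increment between two independent copies of $t$, we have
$$ N_{ij}=\frac\gamma2\,\E\Big[\Delta u_i\,\Delta u_j\Big(\frac{\Delta w_j}{\Delta u_j}-\frac{\Delta w_i}{\Delta u_i}\Big)\Big]. $$
Here $\Delta u_i\Delta u_j>0$ almost surely, and the two quotients are slopes of chords of the exponential function. Let $i<j$. If $0<k<1$, then $\gamma>0$ and $u_j>u_i$ on $I$, so that chord $j$ is the steeper one. If $k<0$, then $\gamma<0$ and $u_j<u_i$ on $I$, so that chord $i$ is the steeper one. In both cases $N_{ij}>0$. \qed\\

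To compare with procedures that are not scale-free, we use the averaging argument of Hunt and Stein, see \cite[Chapter 8]{LR}.

\begin{lemma}\label{hunt}
Given an estimator $\hat k$, reals $k_1,\dots,k_J$ and $\eta>0$, there is a scale-free estimator $\bar k$ such that $\Prob_{k_j}(\bar k\in A)\le\sup_\sigma\Prob_{k_j,\sigma}(\hat k\in A)+\eta$ for all $j$ and all Borel sets $A$.
\end{lemma}

\noindent\textit{Proof.} Let $V$ be uniform on $[-M,M]$, independent of $X$, and put $\bar k=\hat k(e^VX/X_n)$. Given $X$, the total variation distance between the laws of $V-\log X_n$ and $V$ is $\min\{1,|\log X_n|/(2M)\}$. For large $M$, its expectation is below $\eta$ under each $\Prob_{k_j}$. Finally, $\Prob_{k_j}(\hat k(e^VX)\in A)$ is an average over $\sigma$ of $\Prob_{k_j,\sigma}(\hat k\in A)$. \qed\\

Fix $k<k'$ and let $\Lambda=p_{k'}(X)/p_k(X)$. Under a GPD, $R$ has a density, so that $\Lambda$ has no atoms by Theorem \ref{mlr} and Fubini's theorem.

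\begin{theorem}\label{test}
Let $\alpha\in(0,1)$ and $\Prob_k(\Lambda>c)=\alpha$. The test $\mathbf 1\{\Lambda>c\}$ has level $\alpha$ on $\F_{\le k}$, and its minimal power on $\F_{\ge k'}$ is $\Prob_{k'}(\Lambda>c)$. No test of level $\alpha$ on $\F_{\le k}$, scale-free or not, has a larger minimal power on $\F_{\ge k'}$.
\end{theorem}

\noindent\textit{Proof.} The first two claims follow from Theorem \ref{mlr} and Lemma \ref{coupling}. Let $e$ and $e'$ be the largest error probabilities of another test on the two classes. Lemma \ref{hunt} and the Neyman--Pearson Lemma give
\begin{equation}\label{np}
ce+e'\ge c\,\Prob_k(\Lambda>c)+\Prob_{k'}(\Lambda\le c).
\end{equation}
Thus $e\le\alpha$ implies $e'\ge\Prob_{k'}(\Lambda\le c)$. \qed\\

Choose $c$ so that $\Prob_k(\Lambda>c)=\Prob_{k'}(\Lambda\le c)$, and call this value $\varepsilon_n(k,k')$. By \eqref{np}, it is the minimax probability of error between $\F_{\le k}$ and $\F_{\ge k'}$. For $(k,k')=(0,1)$ one finds $\Lambda=(n\tau_n)^n/n!$. The accuracies tabulated in \cite{RS}, about $95\%$ for $n=20$, are therefore the minimax accuracies between $\F_{\le0}$ and $\F_{\ge1}$. These classes contain respectively all laws with a decreasing hazard rate and all laws with an increasing density on an interval $(0,x^*)$.

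\section{Tail classification beyond the Generalized Pareto distribution}\label{sec:classif}

A test has two error probabilities. An estimator has one for each true index and each size of error, and no estimator minimizes them all. Our main result says that whatever compromise between them can be reached in the GPD can also be reached over the nonparametric classes.

\begin{theorem}\label{main}
Let $n\ge2$ and let $\hat k$ be any estimator. There is a monotone estimator $T$ such that, simultaneously for all $k\in\mathbb R$ and $\delta\ge0$,
\begin{align*}
\sup_{F\in\F_{\le k}}\Prob_F(T>k+\delta)&\le\sup_{\sigma>0}\Prob_{k,\sigma}(\hat k>k+\delta),\\
\sup_{F\in\F_{\ge k}}\Prob_F(T<k-\delta)&\le\sup_{\sigma>0}\Prob_{k,\sigma}(\hat k<k-\delta).
\end{align*}
\end{theorem}

\noindent\textit{Proof.} Call \emph{constraint} a pair $(k,A)$ where $A=(c,\infty]$ with $c\ge k$, or $A=[-\infty,c)$ with $c\le k$. Put $\rho(k,A)=\sup_\sigma\Prob_{k,\sigma}(\hat k\in A)$. By Lemma \ref{coupling}, we need only find a monotone $T$ with $\Prob_k(T\in A)\le\rho(k,A)$ for every constraint.\\

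\textit{Step 1: Bayes rules are monotone.} Take constraints $(k_j,A_j)$ and weights $\pi_j\ge0$, $j=1,\dots,J$. Let $d_1<\dots<d_M$ be the finite endpoints of the $A_j$, and
$$ B(x,d)=\sum_j\pi_j\,p_{k_j}(x)\,\mathbf 1\{d\in A_j\}. $$
If $d$ is not an endpoint, moving it to a neighboring endpoint does not make it enter any $A_j$. Hence the minimum of $B(x,\cdot)$ is attained at some $d_i$. Let $T_\pi(x)$ be the largest such $d_i$. It is a function of $R(x)$, and it minimizes $\sum_j\pi_j\Prob_{k_j}(T\in A_j)$ among scale-free estimators.

To show that $T_\pi$ is monotone, we follow an argument of Quah and Strulovici \cite{QS}. Let $R(x)\le R(y)$ coordinatewise. By Theorem \ref{mlr}, $\lambda(k)=p_k(y)/p_k(x)$ is positive and nondecreasing. When $d$ moves from $d_i$ to $d_{i+1}$, the terms that enter $B$ have $A_j=(d_i,\infty]$, hence $k_j\le d_i$. Those that leave have $A_j=[-\infty,d_{i+1})$, hence $k_j>d_i$. Therefore
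$$ B(y,d_{i+1})-B(y,d_i)\le\lambda(d_i)\big[B(x,d_{i+1})-B(x,d_i)\big]. $$
If $T_\pi(x)=d_b$ and $a<b$, summation by parts gives
\begin{align*}
B(y,d_b)-B(y,d_a)\le{}&\lambda(d_a)\big[B(x,d_b)-B(x,d_a)\big]\\
&+\sum_{a<i<b}\big(\lambda(d_i)-\lambda(d_{i-1})\big)\big[B(x,d_b)-B(x,d_i)\big]\le0.
\end{align*}
So $d_a$ is not the largest minimizer at $y$, which proves $T_\pi(y)\ge T_\pi(x)$.\\

\textit{Step 2: finitely many constraints.} Let $\mathcal S\subset\mathbb R^J$ be the set of vectors $(\Prob_{k_j}(T\in A_j))_j$ with $T$ monotone. This set is convex. Indeed, the conditional law given $R$ of a mixture of monotone estimators increases stochastically with $R$, so that its quantile function, evaluated at $U$, is a monotone estimator.

Let $\eta>0$ and suppose that $\mathcal S$ does not meet $\{v: v_j<\rho(k_j,A_j)+\eta\text{ for all }j\}$. By separation, there are weights $\pi_j\ge0$ of sum one such that every monotone $T$ satisfies
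$$ \sum_j\pi_j\Prob_{k_j}(T\in A_j)\ge\sum_j\pi_j\rho(k_j,A_j)+\eta. $$
This applies to $T_\pi$ by Step 1, hence to all scale-free estimators, which contradicts Lemma \ref{hunt} used with $\eta/2$. Thus some monotone estimator meets the $J$ constraints up to $\eta$.\\

\textit{Step 3: rational constraints.} Enumerate the constraints with rational $k$ and $c$, and let $T_J$ be a monotone estimator meeting the first $J$ of them up to $1/J$. Extract a subsequence that converges in $[-\infty,\infty]$ at every rational point of $(0,1)^n$. Along it, let $T=\limsup T_J$ and $T'=\liminf T_J$. These functions are Borel, nondecreasing and equal at rational points. Hence $T(r)\le T'(r')$ whenever $r<r'$ in every coordinate. On each line parallel to $(1,\dots,1)$, they can therefore differ only at countably many points, and $T=T'$ almost everywhere. Since $(R,U)$ has a density under $\Prob_k$ and $A$ is open, Fatou's lemma gives $\Prob_k(T\in A)\le\rho(k,A)$ for every rational constraint.\\

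\textit{Step 4: all constraints.} The total variation distance $\eta(k,k')$ between $\Prob_{k,\sigma}$ and $\Prob_{k',\sigma}$ does not depend on $\sigma$, and tends to zero as $k'\to k$ by Scheff\'e's lemma. For reals $k\le c$ and rationals $k'\le k$, $c'>c$, Step 3 yields
$$ \Prob_k(T>c')\le\rho\big(k,(c,\infty]\big)+2\eta(k,k'). $$
Let $k'\uparrow k$, then $c'\downarrow c$. The constraints $[-\infty,c)$ are handled symmetrically. \qed\\

Even within the GPD, the theorem shows that any scale-free estimator can be replaced by a monotone one that is at least as concentrated around every true index. Outside the GPD, it identifies the minimax error.

\begin{corollary}\label{minimax}
For all $n\ge2$, all nonempty $K\subset\mathbb R$ and all functions $\delta:K\to[0,\infty)$, the quantity
$$ \inf_{\hat k}\ \sup_{k\in K}\ \max\Big\{\sup_{F\in\F_{\le k}}\Prob_F\big(\hat k>k+\delta(k)\big),\ \sup_{F\in\F_{\ge k}}\Prob_F\big(\hat k<k-\delta(k)\big)\Big\} $$
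is unchanged if $\F_{\le k}$ and $\F_{\ge k}$ are both replaced by the GPDs of index $k$.
\end{corollary}

\noindent\textit{Proof.} Both classes contain these GPDs, which gives one inequality. Theorem \ref{main} gives the other. \qed\\

Classification into the submodels $k<0$, $0\le k\le1$ and $k>1$ is a special case. Code the three decisions of a given rule by $\hat k=-1,\frac12,2$, and classify according to the submodel that contains $T$. Consider any index $k$ and any boundary between submodels that lies above the submodel of $k$. The probability that the new rule errs beyond this boundary, under any $F\in\F_{\le k}$, is at most the worst case for the original rule under the GPDs of index $k$. The same holds for errors downwards and $F\in\F_{\ge k}$. In this sense, a table of misclassification rates obtained under the GPD, such as the one in \cite{RS}, can always be matched over the nonparametric classes.

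\section{Applications}\label{sec:appli}

\subsection{One estimator for the three submodels}

The estimator of Theorem \ref{main} is obtained by compactness and may be randomized. We now give an explicit monotone estimator, and use it to evaluate the minimax error for large $n$. Fix levels $L=L_n>0$ with $L_n\to\infty$ and $L_n=o(\log n)$. Let $S_n(x)=n^{-1}\#\{i:X_i>x\}$ and
$$ D_{c,\sigma}(z)=S_n(\sigma Q_c(z))-e^{-z}. $$

\textbf{Step 1.} For $c\in\mathbb R$, let $\sigma(c)$ solve $\int_0^LD_{c,\sigma}(z)\,dz=0$, and put
$$ \Psi(c,r)=\int_0^Lq_r(z)\,D_{c,\sigma(c)}(z)\,dz. $$
Compute
$$ T_n=\inf\big(\{c\in[-L,L]:\Psi(c,c)\ge0\}\cup\{L\}\big)+\frac{\tau_n}n. $$

\textbf{Step 2.} With $H(k,t)=\Prob_k(T_n\ge t)$, define for $\beta\in(0,1)$
$$ \hat k_\beta=\sup\{k:H(k,T_n)\le\beta\}. $$

\noindent Step 1 solves a censored version of the likelihood equations, with ties broken by the mean/max statistic. A free exponent such as $r$ appears in Zhang's likelihood moment estimator \cite{Zhang}. Step 2 is the usual inversion of tests. We write $\Phi$ for the standard normal distribution function and
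$$ \omega(k)=\max\{k,1-k\}. $$

\begin{theorem}\label{explicit}
The estimators $\hat k_\beta$ are finite and monotone, and the following holds for all $k\in\mathbb R$.
\begin{itemize}
\item[(i)] For every $n\ge2$, the probability $\Prob_F(\hat k_\beta\ge k)$ equals $\beta$ for a GPD of index $k$. It is at most $\beta$ on $\F_{\le k}$ and at least $\beta$ on $\F_{\ge k}$.
\item[(ii)] If $k_n\to k$, $\sqrt n\,\delta_n\to0$ and $F_n\in\F_{\ge k_n-\delta_n}\cap\F_{\le k_n+\delta_n}$, then under $\Prob_{F_n}$,
$$ \sqrt n\,(\hat k_\beta-k_n)\xrightarrow{\ d\ }\mathcal N\big(\omega(k)\Phi^{-1}(\beta),\,\omega(k)^2\big). $$
\item[(iii)] For $h>0$, the minimax error satisfies
$$ \varepsilon_n\Big(k,k+\frac h{\sqrt n}\Big)\longrightarrow\Phi\Big(-\frac h{2\omega(k)}\Big). $$
This limit is attained by comparing $\hat k_{1/2}$ with $k+h/(2\sqrt n)$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} By Lemma \ref{mono}, $T_n$ is strictly increasing in each coordinate of $R$, so it has no atoms under a GPD. The function $H$ is nonincreasing in $t$, which makes $\hat k_\beta$ monotone. It is nondecreasing in $k$ by Lemma \ref{coupling} and continuous in $k$ by Scheff\'e's lemma. Under $\Prob_k$, each $R_i$ tends in probability to $1$ as $k\to\infty$ and to $0$ as $k\to-\infty$. So $H(k,T_n(x))$ runs from $0$ to $1$, and $\hat k_\beta$ is finite. We have
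\begin{equation}\label{invert}
\{\hat k_\beta\ge k\}=\{H(k,T_n)\le\beta\},
\end{equation}
and $H(k,T_n)$ is uniform under $\Prob_k$. With Lemma \ref{coupling}, this proves (i).

In the setting of (ii), Lemma \ref{coupling} places the law of $T_n$ between its laws under $\Prob_{k_n\pm\delta_n}$. By Theorem \ref{clt}, $Z_n=\sqrt n(T_n-k_n)/\omega(k)$ is then asymptotically standard normal. The same theorem, applied along $k_n+h/\sqrt n$ for a fixed real $h$, gives
$$ H(k_n+h/\sqrt n,T_n)=\Phi(h/\omega(k)-Z_n)+o(1). $$
Now (ii) follows from \eqref{invert}. The upper bound in (iii) follows from (ii) and Lemma \ref{coupling}. The lower bound is Lemma \ref{lower}. \qed\\

The variance $\omega(k)^2$ is familiar. It is reached by maximum likelihood for $k<1/2$ and by methods based on the sample maximum for $k>1/2$ \cite{Smith85,Smith87,Falk}. What the theorem adds is that it is compatible, at all indices at once, with exact nonparametric guarantees. For instance, for $\beta<1/2$ and every $n$, the interval $[\hat k_\beta-\delta,\hat k_{1-\beta}+\delta]$ covers $k$ with probability at least $1-2\beta$ as soon as the local index of $F$ stays within $\delta$ of $k$. Classification by $\hat k_{1/2}$ falls on either side of the transitions $k=0$ and $k=1$ with probability exactly $1/2$, which is the balance sought in \cite{RS}. It requires no prior choice of submodel.

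\subsection{Classification with an unknown threshold}

Let $Y_1,\dots,Y_N$ be an iid sample from a continuous distribution $F$ on $\mathbb R$, and let $F_v$ be the law of $Y_1-v$ given $Y_1>v$. The level at which the tail begins is seldom known, see the review \cite{BD}. Rochet and Serra plot $\tau_n$ along the shifted samples
$$ X^n=\big(Y_{(N-n+i)}-Y_{(N-n)}\big)_{1\le i\le n},\qquad 2\le n<N, $$
and read the plot by a rule of thumb. Theorem \ref{mlr} allows Wald's sequential test to be used instead, with a guarantee outside the model. Fix $k<k'$ and $\alpha\in(0,1)$. Stop at the first $n$ for which $\Lambda_n=p_{k'}(X^n)/p_k(X^n)$ leaves $(\alpha,1/\alpha)$. Select $\F_{\ge k'}$ if it leaves upwards, and $\F_{\le k}$ otherwise.

\begin{theorem}\label{seq}
Suppose that, for some $u$ with $F(u)<1$, one of the classes $\F_{\le k}$ and $\F_{\ge k'}$ contains $F_v$ for all $v\ge u$ with $F(v)<1$. Condition on exactly $m+1\geq 3$ observations exceeding $u$. The rule selects the wrong class at some $n\le m$ with probability at most $\alpha$, and it selects the correct class at some $n\le m$ with probability at least
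$$ 1-\alpha-2\,\varepsilon_m(k,k')/\alpha. $$
\end{theorem}

\noindent\textit{Proof.} We treat $\F_{\ge k'}$, the other case being symmetric. The exceedances can be written $u+Q(E_i)$, $i\le m+1$, with $Q=Q_{F_u}$. Let $\tilde X^n$ and $\tilde\Lambda_n$ be built in the same way from the variables $Q_{k'}(E_i)$. For $v=u+Q(z)$ we have $Q_{F_v}=Q(z+\cdot)-Q(z)$, whereas $Q_{k'}(z+\cdot)-Q_{k'}(z)=e^{-k'z}Q_{k'}$. As in Lemma \ref{coupling}, it follows that $R(X^n)\ge R(\tilde X^n)$ for all $n\le m$. By Theorem \ref{mlr}, $\Lambda_n\ge\tilde\Lambda_n$ for all $n\le m$.

For a GPD of any index, lack of memory shows that $R(\tilde X^n)$ has the law of $R$ for a sample of size $n$ with that index. Moreover, $R(\tilde X^n)$ is a fixed function of $R(\tilde X^{n+1})$. Thus $1/\tilde\Lambda_n$ is a likelihood ratio along a filtration, hence a positive martingale of mean one. The maximal inequality gives $\Prob(\min_{n\le m}\tilde\Lambda_n\le\alpha)\le\alpha$, which is the first claim.

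If the rule has not stopped by $m$, then $\tilde\Lambda_m<1/\alpha$. With the constant $c$ that defines $\varepsilon_m=\varepsilon_m(k,k')$, this event has probability at most
$$ \Prob_{k'}(\Lambda\le c)+\Prob_{k'}(c<\Lambda<1/\alpha)\le\varepsilon_m+\alpha^{-1}\Prob_k(\Lambda>c)\le2\varepsilon_m/\alpha, $$
where $\Lambda$ is computed on a sample of size $m$. \qed\\

The rule uses neither $u$ nor $m$, and nothing is assumed below $u$ beyond continuity. Its error is at most $2\alpha$ whenever the minimax test on $m$ excesses has error at most $\alpha^2/2$. For $(k,k')=(0,1)$, it stops when the mean/max trajectory first leaves the band
$$ \frac{(\alpha\,n!)^{1/n}}n<\tau_n<\frac{(n!/\alpha)^{1/n}}n. $$

\appendix

\section{Distribution of the statistic $T_n$}

Throughout, $\chi_r(z)=\int_0^zq_r(u)\,du$. This function is convex, and
\begin{equation}\label{chi}
r\chi_r(z)=q_r(z)-z,\qquad \chi_r(z)=e^{rz}\int_0^zue^{-ru}\,du.
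\end{equation}

\subsection{Monotonicity}

\begin{lemma}\label{mono}
The scale $\sigma(c)$ exists and is unique. The function $\Psi(c,r)$ is nondecreasing in $c$, and it is a nonincreasing function of each coordinate of $R$. Consequently, $T_n$ is strictly increasing in each coordinate of $R$.
\end{lemma}

\noindent\textit{Proof.} Let $z_i=\min\{Q_c^{-1}(X_{(i)}/\sigma),L\}$, with $Q_c^{-1}=\infty$ beyond the range of $Q_c$. Then
$$ \int_0^LS_n(\sigma Q_c(z))\,dz=\frac1n\sum_iz_i,\qquad\int_0^Lq_r(z)S_n(\sigma Q_c(z))\,dz=\frac1n\sum_i\chi_r(z_i). $$
The first quantity decreases continuously from $L$ to $0$ as $\sigma$ grows, strictly once it is below $L$. It therefore takes the value $1-e^{-L}$ exactly once.

If $c<c'$, then $Q_c/Q_{c'}$ is increasing. Hence $D_{c',\sigma(c')}-D_{c,\sigma(c)}$ is first nonpositive and then nonnegative. Its integral is zero and $q_r$ increases, so $\Psi(c',r)\ge\Psi(c,r)$.

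If $R(x)\le R(y)$, then $x_{(i)}/y_{(i)}$ is nondecreasing in $i$. With each sample given its own scale $\sigma(c)$, the differences $z_i(x)-z_i(y)$ are first nonpositive and then nonnegative, and they sum to zero. By convexity,
$$ \sum_i\big[\chi_r(z_i(x))-\chi_r(z_i(y))\big]\ge\sum_iq_r(z_i(y))\big(z_i(x)-z_i(y)\big)\ge0. $$
Thus $\Psi$ is at least as large at $x$ as at $y$, and the first term of $T_n$ is nondecreasing in $R$. The term $\tau_n/n$ is strictly increasing. \qed

\subsection{Asymptotic distribution in the GPD model}

\begin{theorem}\label{clt}
If $k_n\to k_\infty\in\mathbb R$, then $\sqrt n(T_n-k_n)$ converges in distribution to $\mathcal N(0,\omega(k_\infty)^2)$ under $\Prob_{k_n}$.
\end{theorem}

\noindent\textit{Proof.} We write $k$ for $k_n$, $\langle g\rangle=\int_0^Lg(z)e^{-z}dz$, and $\tilde O(a)$ for a quantity bounded by $n^{o(1)}a$, uniformly in the variables considered. Note that $e^{O(L)}=n^{o(1)}$.\\

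\textit{Linearization.} Let $A_n(u)=n^{-1}\#\{i:e^{-E_i}<u\}-u$ for $u\in[0,1]$. By Bernstein's inequality and a union bound over a grid of mesh $1/n$, the following holds with probability tending to one: $\sup|A_n|\le n^{-1/2}\log n$, and $|A_n(u)-A_n(u')|\le n^{-2/3}\log n$ whenever $|u-u'|\le n^{-1/3}$. We work on this event.

Let $S$ be the survival function of $X_1$, so that $S_n=S+A_n\circ S$. Take $|c-k|\le n^{-4/9}$, $|s|\le n^{-2/5}$ and $z\le L$. Then
$$ 1-ke^sQ_c(z)=e^{-kz}+\tilde O(n^{-2/5})\ge e^{-O(L)}. $$
Since $S'(x)=-S(x)/(1-kx)$, the second derivatives of $(c,s)\mapsto S(e^sQ_c(z))$ are $e^{O(L)}$. Taylor's formula, \eqref{chi} and the bound on the increments of $A_n$ give
$$ D_{c,e^s}(z)=e^{-z}\big[(c-k)\chi_k(z)-s\,q_k(z)\big]+A_n(e^{-z})+\tilde O(n^{-2/3}). $$
As $\langle q_k\rangle$ is bounded away from zero, the integral of this expression over $[0,L]$ has opposite signs at $s=\pm n^{-2/5}$. The expansion thus applies at $s=\log\sigma(c)$.

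Put $\mu_r=\langle q_rq_k\rangle/\langle q_k\rangle$, $g_r=q_r-\mu_r$ and $b_r=\langle g_r\chi_k\rangle$. We may replace $q_r$ by $g_r$ in the definition of $\Psi$, and $\langle g_rq_k\rangle=0$. Hence, uniformly for $-L\le r\le k+1$,
\begin{equation}\label{expand}
\Psi(c,r)=(c-k)\,b_r+\int_0^Lg_r(z)A_n(e^{-z})\,dz+\tilde O(n^{-2/3}).
\end{equation}
By \eqref{chi}, $h(z)=\chi_k(z)/q_k(z)$ is the mean of the density proportional to $e^{-ku}$ on $[0,z]$, so it is strictly increasing. We have
$$ \langle q_k\rangle\,b_r=\iint_{0<z<z'<L}\big(q_r(z')-q_r(z)\big)\big(h(z')-h(z)\big)q_k(z)q_k(z')e^{-z-z'}dz\,dz'. $$
Restricting the integral to $[1,2]\times[3,4]$ shows that $b_r\ge e^{-O(L)}$.

The integral in \eqref{expand} is $\tilde O(n^{-1/2})$. Therefore $\Psi(k-n^{-4/9},r)<0$ for all $r\in[-L,k+1]$. By Lemma \ref{mono}, $\Psi(c,c)<0$ for $-L\le c\le k-n^{-4/9}$. For $|c-k|\le n^{-4/9}$ we have $g_c-g_k=\tilde O(n^{-4/9})$, so that $\Psi(c,c)$ equals the right side of \eqref{expand} with $r=k$. It follows that
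$$ T_n-k=-\frac1{nb}\sum_{i=1}^n\big[G(E_i\wedge L)-\E\,G(E_1\wedge L)\big]+\tilde O(n^{-2/3}), $$
where $b=b_k$, $\mu=\mu_k$ and $G(z)=\chi_k(z)-\mu z$. The variables $G(E_i\wedge L)/b$ are bounded by $n^{o(1)}$. By Lindeberg's theorem, it remains to show that
$$ v_n:=b^{-2}\Var G(E_1\wedge L)\longrightarrow\omega(k_\infty)^2. $$

\textit{The case $k_\infty<1/2$.} By dominated convergence, we may take $k=k_\infty$ and $L=\infty$. Then
$$ \langle q_k\rangle=\frac1{1-k},\qquad\langle zq_k\rangle=\frac{2-k}{(1-k)^2},\qquad\langle q_k^2\rangle=\frac2{(1-k)(1-2k)}. $$
Using \eqref{chi}, and continuity if $k=0$, we find
$$ \mu=\frac2{1-2k},\qquad b=\frac1{(1-2k)(1-k)^2},\qquad\Var G(E_1)=\frac1{(1-2k)^2(1-k)^2}. $$
Thus $v_n\to(1-k_\infty)^2$.\\

\textit{The case $k_\infty\ge1/2$.} Here $\langle q_k^2\rangle\to\infty$ by Fatou's lemma. For fixed $M$, the Cauchy--Schwarz inequality gives $\langle q_k\rangle\le q_k(M)+e^{-M/2}\langle q_k^2\rangle^{1/2}$. Hence $\langle q_k\rangle=o(\langle q_k^2\rangle^{1/2})$, that is, $\langle q_k^2\rangle^{1/2}=o(\mu)$. Consequently $\langle zq_k\rangle=o(\mu)$ and
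$$ \E\,\chi_k(E_1\wedge L)^2=2\langle\chi_kq_k\rangle\le2\langle q_k^2\rangle/k=o(\mu^2). $$
This gives $\Var G(E_1\wedge L)\sim\mu^2$. By \eqref{chi}, $b=(\mu\langle z\rangle-\langle zq_k\rangle)/k\sim\mu/k_\infty$. Thus $v_n\to k_\infty^2$. \qed

\subsection{Optimality of the variance}

\begin{lemma}\label{lower}
For $k\in\mathbb R$ and $h>0$, $\ \liminf_n\varepsilon_n(k,k+h/\sqrt n)\ge\Phi(-h/(2\omega(k)))$.
\end{lemma}

\noindent\textit{Proof.} Consider the path $\theta\mapsto f_{k+\theta,\,1+\theta/\omega(k)}$ near $\theta=0$. If $k\ge1/2$, the support is fixed and $-\log(1-kX_1)$ is exponential with mean $k+\theta$, so the Fisher information at $0$ is $k^{-2}$. If $k<1/2$, the information matrix of the GPD in the parameters $(k,\log\sigma)$ is
$$ \frac1{(1-k)(1-2k)}\begin{pmatrix}2&-1\\-1&1-k\end{pmatrix}, $$
which gives $(1-k)^{-2}$ in the direction $(1,1/(1-k))$.

In both cases, the information along the path is finite and continuous near $0$. For almost every $x$, the square root of the density is differentiable at $\theta=0$. It is also absolutely continuous in $\theta$, since the endpoint of the support crosses $x$ at most once and the density then vanishes like a positive power. By H\'ajek's criterion \cite[Theorem 12.2.1]{LR}, these properties imply differentiability in quadratic mean. The log-likelihood ratio between $\theta=h/\sqrt n$ and $\theta=0$ is therefore asymptotically $\mathcal N(\pm a^2/2,a^2)$ under these two laws, with $a=h/\omega(k)$ \cite[Chapter 12]{LR}. By the Neyman--Pearson Lemma, the two error probabilities of any test sum to at least $2\Phi(-a/2)+o(1)$. \qed

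\end{document}
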